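\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{con}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\journal{~}

\begin{document}
\begin{frontmatter}
\title{The minimax per-node rate for mixed memberships in multi-layer networks, at every sparsity and signal strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The layers of a network often share overlapping communities while connecting them in different ways. We determine how accurately all memberships can be estimated in the multi-layer mixed membership stochastic block model with a fixed number of balanced communities. Suppose there are $n$ nodes and $L$ layers, the sparsity parameter is $\rho$, and the unknown connectivity matrices satisfy $\lambda_{\min}(\sum_l B_l^2)\ge\gamma^2L$. We prove that the minimax rate of the largest per-node error is
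\[
\min\Big\{1,\ \sqrt{\frac{\log n}{n\rho\gamma^2L}+\frac{\log n}{n^3\rho^2\gamma^4L}}\Big\}.
\]
The upper and lower bounds match up to constants, with no relation assumed among $n,L,\rho,\gamma$ and no bound on any condition number. The second term is the price of layers whose signals cancel in their sum. A polynomial-time method without tuning parameters attains the rate as soon as $n\rho\gamma^2\sqrt L$ exceeds a constant. For sparse layers, this improves the known bounds for the debiased sum of squared adjacency matrices by a factor of up to $\sqrt n$, and it gives consistency in a range where that matrix provably fails.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
Many data sets record several relations on one set of nodes: trade between countries in different goods, contacts between people on different platforms, or interactions between genes at different stages of development \cite{kivela}. Each relation is a layer. One layer may be too sparse or too weakly structured to reveal the communities, and the statistical question is how much is gained by pooling the layers.

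For non-overlapping communities, this question is usually studied in the multi-layer stochastic block model. Spectral clustering of the sum of the adjacency matrices $A_1,\dots,A_L$ was analyzed in \cite{han,paul}. Assortative and disassortative layers can cancel in this sum, so Lei and Lin \cite{leilin} proposed the debiased sum of squares $S_{\mathrm{sum}}$, which is $\sum_lA_l^2$ with its diagonal set to zero. Lei, Zhang and Zhu \cite{lzz} studied two communities with sparsity $\rho\gg n^{-2}$. They showed that the statistical threshold is governed by $n\rho L$ and that, under the low-degree conjecture, the computational threshold is governed by $n\rho\sqrt L$.

Overlapping communities are described by the mixed membership stochastic block model \cite{airoldi}, for which per-node bounds \cite{mao} and minimax lower bounds \cite{jinke} are known in one layer. Qing \cite{qing} studied its multi-layer version. The leading method there, SPDSoS, applies vertex hunting to the eigenvectors of $S_{\mathrm{sum}}$. When $\lambda_{\min}(\sum_lB_l^2)$ is of order $L$, Theorem~2 of \cite{qing} states the per-node bound
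\begin{align}\label{old}
O\Big(\sqrt{\frac{\log(n+L)}{n^2\rho^2L}}\Big)+O\Big(\frac1n\Big).
\end{align}
The strongest row-wise result we know for this model with sparse layers is due to Xie \cite{xie}. It removes the bias $1/n$ and gives the relative row-wise eigenvector error
\begin{align}\label{xiebound}
O\Big(\frac{\log n}{n\rho\sqrt L}+\sqrt{\frac{\log n}{n\rho L}}\Big),
\end{align}
provided that every $B_l$ is well conditioned, $L$ is polynomial in $n$, and $n\rho\sqrt L\gg\log n$.

Sharper results exist in neighboring models. With homoskedastic sub-Gaussian noise, bounded condition number and $L\le n^2$, Agterberg \cite{agterberg} attains the optimal Frobenius error for a common subspace above the computational threshold. Lyu and Xia \cite{lyuxia} find a two-term Frobenius rate, analogous to ours, for Gaussian observations of one well-conditioned low-rank matrix with random signs. Row-wise bounds for sub-Gaussian tensors appear in \cite{az}. None of these gives the per-node rate for sparse Bernoulli layers. Park and Arroyo \cite{park} allow layer-specific degree parameters, and show that in this larger model additional layers need not help.

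This paper determines the per-node rate in the model of \cite{qing}. Our contributions are the following.
\begin{itemize}
\item We give an estimator that attains the rate in the abstract for all $n,L,\rho,\gamma$, and a matching lower bound (Theorems~\ref{thmE} and~\ref{thmLB}). Individual layers may be singular, and $\sum_lB_l^2$ may be arbitrarily ill conditioned. The rate changes form at $n^2\rho\gamma^2\asymp1$.
\item We attain the same rate in polynomial time when $n\rho\gamma^2\sqrt L\ge C$, with no logarithm in this condition (Theorem~\ref{thmP}). SPDSoS fails unless $n\rho\sqrt L$ is at least of order $\sqrt{\log n}$ (Proposition~\ref{fail}).
\item When the layers do not cancel in their sum, we show that the minimax rate is the first term alone and is always attained in polynomial time (Theorem~\ref{thmS}). This strengthens Theorem~1 of \cite{qing}.
\end{itemize}

Several ingredients are borrowed. The last step of our methods is the vertex hunting of \cite{gv,mao,qing}. Our projected sum of squares is related to the projected moments of \cite{lyuxia} and the refinement step of \cite{agterberg}. Splitting the nodes to gain independence is a familiar device \cite{leizhu}. The use of the $\infty\to1$ norm to avoid logarithms in sparse graphs comes from \cite{guedon}. The maximal-volume principle and its greedy version come from low-rank approximation \cite{goreinov,bebendorf}. Bounds free of the condition number were obtained for heteroskedastic PCA, by a different method, in \cite{zhouchen}.

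Section~\ref{sec2} gives the model, Section~\ref{sec3} the methods and Section~\ref{sec4} the results. Section~\ref{sec5} concludes, and \ref{proofs} contains the proofs.

\emph{Notation.} We write $[m]=\{1,\dots,m\}$. For a matrix $M$, we use $M'$ for the transpose, $M^+$ for the pseudoinverse, $M(S,:)$ for the rows in $S$, $\|M\|$ for the spectral norm and $\|M\|_{2\to\infty}$ for the largest $l_2$ norm of a row. We put $\|M\|_{\infty\to1}=\max u'Mv$, the maximum being over sign vectors. The $k$-th largest singular value is $\sigma_k(M)$, and the $k$-th largest eigenvalue of a positive semidefinite $M$ is $\lambda_k(M)$. The vectors $e_i$ and $\one$ are the standard basis vectors and the all-ones vector. The letters $c,C$, and the constants in $O(\cdot)$ in the proofs, are positive and depend only on the fixed quantities $K,c_0,D$ introduced below.

\section{Multi-layer mixed membership stochastic block model}\label{sec2}
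There are $n$ nodes, $L$ undirected layers and a known number $K\ge2$ of communities. Each row of the membership matrix $\Pi\in[0,1]^{n\times K}$ sums to one, and we write $\pi_i=\Pi(i,:)'$. Node $i$ is pure if $\pi_i$ is a standard basis vector. As in \cite{qing}, each community has at least one pure node, and loops are allowed.

\begin{defin}
Let $\rho\in(0,1]$, and let $\mathcal B=\{B_1,\dots,B_L\}$ consist of symmetric matrices in $[0,1]^{K\times K}$. Put $\Omega_l=\rho\Pi B_l\Pi'$. Under $\mathrm{MLMMSB}(\Pi,\rho,\mathcal B)$, the variables
\[
A_l(i,j)=A_l(j,i)\sim\mathrm{Bernoulli}(\Omega_l(i,j)),\qquad i\le j,\ l\in[L],
\]
are independent.
\end{defin}

Neither $\rho$ nor $\mathcal B$ is known. The per-node error of an estimate $\hat\Pi$ is
\[
\err(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,
\]
where $\mathcal P$ ranges over the $K\times K$ permutation matrices. It satisfies the triangle inequality, and it is at most $2$ when the rows of $\hat\Pi$ are probability vectors.

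\section{Projection methods for mixed membership estimation}\label{sec3}
The product $A_lA_l$ sums over $n$ intermediate directions, although only $K$ of them carry signal. We therefore insert a matrix of rank $K$ between the two factors. The oracle case shows that this matrix need not be accurate.

\begin{lem}\label{ideal}
(Ideal simplex) Let $W_1,W_2\in\mathbb R^{n\times K}$. If $W_1'\Pi$, $W_2'\Pi$ and $\sum_lB_l^2$ are invertible, then $\sum_l\Omega_lW_1W_1'\Omega_lW_2=\Pi M$ for an invertible matrix $M$.
\end{lem}

The rows of $\Pi M$ lie in a simplex whose vertices are the rows of the pure nodes. The successive projection (SP) algorithm \cite{gv} finds these vertices. It repeats $K$ times the step of selecting the longest row and projecting all rows onto the orthogonal complement of that row.

We thus need \emph{pilots}: matrices $W\in[-1,1]^{n\times K}$ with $\sigma_K(W'\Pi)\ge cn$. We find them by maximizing a determinant. A determinant is multiplicative, so missing a weak direction costs as much as missing a strong one. Given disjoint sets $S_1,\dots,S_4\subset[n]$, let $U_h$ range over the matrices in $[-1,1]^{n\times K}$ that vanish outside the rows $S_h$. Define the $K\times K$ matrices
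\begin{align}\label{criteria}
F^{\mathrm E}=\sum_lU_1'A_lU_3U_4'A_lU_2,\qquad
F^{\mathrm P}=\sum_l\sum_{j\in S_3}U_1'A_le_je_j'A_lU_2,\qquad
F^{\mathrm S}=\sum_lU_1'A_lU_2.
\end{align}
We maximize $|\det F^{\mathrm E}|$ exactly, and make no claim that this is efficient. The other two criteria have the form $U'GV$ for an observed $|S_1|\times|S_2|$ matrix $G$, so the next lemma applies to them.

\begin{lem}\label{greedy}
(Approximate maximal volume) There is an absolute constant $\alpha\in(0,1]$ with the following property. For fixed $K$, a deterministic polynomial-time algorithm takes an integer matrix $G$ and returns sign matrices $U_*,V_*$ with $K$ columns such that
\[
|\det(U_*'GV_*)|\ge(\alpha/K)^K|\det(U'GV)|
\]
for all $U,V$ of the same sizes with entries in $[-1,1]$.
\end{lem}

Algorithm~\ref{alg} is called ``successive projection on the projected sum of squares'' (SPPSoS). It splits the nodes so that the pilots are independent of the edges to which they are applied. Two embeddings are needed to cover all nodes, and they are aligned on a common group.

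\begin{algorithm}
\caption{SPPSoS}\label{alg}
\begin{algorithmic}[1]
\Require $A_1,\dots,A_L$ and $K$.
\Ensure $\hat\Pi$.
\State Give each node an independent uniform label $(g,h)\in[5]\times[4]$. Let $S_{g,h}$ be the set of nodes with label $(g,h)$, and let $V_g=\bigcup_hS_{g,h}$.
\State For $g\in[4]$, take $S_h=S_{g,h}$ in \eqref{criteria}. In version E, maximize $|\det F^{\mathrm E}|$. In version P, apply Lemma~\ref{greedy} to $F^{\mathrm P}$. Let $W_g$ be the resulting $U_1$.
\State Compute $Y_1=\sum_lA_lW_1W_1'A_lW_2$ and $Y_2=\sum_lA_lW_3W_3'A_lW_4$.
\State Set $Y(i,:)=Y_1(i,:)$ for $i\notin V_1\cup V_2$, and $Y(i,:)=Y_2(i,:)\,Y_2(V_5,:)^+\,Y_1(V_5,:)$ otherwise.
\State Run SP on the rows of $\hat U=Y(Y'Y)^{-1/2}$ to obtain $K$ indices $\hat{\mathcal I}$.
\State Take the positive part of $\hat U\hat U(\hat{\mathcal I},:)^{-1}$ and rescale each row to have sum one.
\end{algorithmic}
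\end{algorithm}

If a step is undefined, the algorithm returns $\one\one'/K$. We call the two versions SPPSoS-E (exhaustive) and SPPSoS-P (polynomial time). A third method, SPPSum, applies Lemma~\ref{greedy} to $F^{\mathrm S}$ in Step~2 and uses $Y_1=\sum_lA_lW_1$ and $Y_2=\sum_lA_lW_3$ in Step~3. It also runs in time polynomial in $n$ and $L$.

\section{Main results}\label{sec4}
We keep the balance condition of \cite{qing}.

\begin{con}\label{bal}
$K$ is fixed, and $\lambda_K(\Pi'\Pi)\ge c_0n$ for a fixed $c_0\in(0,1/K)$.
\end{con}

\begin{assum}\label{A1}
(signal strength) $\lambda_K(\sum_lB_l^2)\ge\gamma^2L$, where $\gamma\in(0,1/4]$.
\end{assum}

In \cite{qing}, $\gamma$ is a constant. Here it may tend to zero at any speed, so Assumption~\ref{A1} only names the signal strength. The cap $1/4$ affects only constants, because $\lambda_K(\sum_lB_l^2)\le KL$ always holds. Put
\begin{align}\label{rate}
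s=n\rho\gamma^2,\qquad r=\sqrt{\frac{\log n}{sL}+\frac{\log n}{ns^2L}},
\end{align}
and fix any integer $D\ge1$.

\begin{thm}\label{thmE}
(Per-node error rate of SPPSoS-E) Under $\mathrm{MLMMSB}(\Pi,\rho,\mathcal B)$ with Condition~\ref{bal} and Assumption~\ref{A1}, for all $n,L,\rho,\gamma$, the output of SPPSoS-E satisfies
\[
\err(\hat\Pi,\Pi)\le C\min\{1,r\}
\]
with probability at least $1-Cn^{-D}$.
\end{thm}

\begin{thm}\label{thmP}
(Per-node error rate of SPPSoS-P) There is a constant $C_*=C_*(K,c_0,D)\ge1$ such that the conclusion of Theorem~\ref{thmE} holds for SPPSoS-P whenever, in addition, $s\sqrt L\ge C_*$.
\end{thm}

\begin{thm}\label{thmLB}
(Minimax lower bound) There are $c>0$ and $n_0$, depending only on $K$ and $c_0$, such that for all $n\ge n_0$ and all $L,\rho,\gamma$,
\[
\inf_{\hat\Pi}\ \sup_{(\Pi,\mathcal B)}\ \PP\big(\err(\hat\Pi,\Pi)\ge c\min\{1,r\}\big)\ge\frac12 .
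\]
The supremum is over the parameters satisfying Condition~\ref{bal} and Assumption~\ref{A1}. The infimum is over all estimators, including those that know $\rho$ and $\gamma$.
\end{thm}

Thus $\min\{1,r\}$ is the minimax rate, and uniform per-node consistency is possible if and only if $sL\min\{1,ns\}/\log n\to\infty$. The rate has a simple interpretation. If $B_l$ were known, one layer would carry information of order $s$ about one node. The whole layer carries information of order $ns$ about the weak part of $B_l$. When $ns<1$, that part cannot be learned, and only a fraction $ns$ of the information about the node can be used.

The extra condition of Theorem~\ref{thmP} can be dropped if $L\le\log^2n$. Indeed, it then follows from $r\le1/C_*$, and the bound is trivial for larger $r$. For fixed $\gamma$ and general $L$, the low-degree bound of \cite{lzz} suggests that efficient methods need such a condition, up to a logarithmic factor. We prove no hardness result here.

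To compare with earlier bounds, let $\gamma$ be a constant and distinguish two cases.
\begin{itemize}
\item If $n\rho\le1$, then $r\asymp\sqrt{n\rho+1/n}\,\sqrt{\log n/(n^2\rho^2L)}$. We gain at least the factor $\sqrt{n\rho+1/n}$ over both \eqref{old} and \eqref{xiebound}, and the terms $1/n$ and $\log L$ disappear. For example, when $\rho=n^{-3/2}$ and $L=n^{3/2}$, the earlier bounds are $n^{-1/4}$ and Theorem~\ref{thmP} gives $n^{-1/2}$, up to logarithms. When $L$ is instead a large constant times $n$, they are vacuous and Theorem~\ref{thmP} gives $n^{-1/4}\sqrt{\log n}$.
\item If $n\rho>1$, then $r\asymp\sqrt{\log n/(n\rho L)}$. This is never larger than \eqref{xiebound}, and it needs no assumption on individual layers or on $L$.
\end{itemize}

\begin{rem}
When $n\rho\to\infty$, the bound \eqref{old} can fall below the lower bound of Theorem~\ref{thmLB}, which calls for an explanation. Theorem~2 of \cite{qing} assumes $n^2\rho^2L\ge\tilde\tau^2\log(n+L)$, where $\tilde\tau$ is the largest absolute entry of $\sum_l(A_l^2-\Omega_l^2)$. Take $L=1$, $\rho=n^{-1/2}$, $\gamma=1/4$ and the models in the proof of Theorem~\ref{thmLB}. If diagonal entries count, then with probability tending to one $\tilde\tau\asymp n\rho$ and the assumption fails. If they do not, then with probability tending to one $\tilde\tau=O(\log n)$ and the assumption holds. But \eqref{old} is then $O(\sqrt{\log n/n})$, whereas $r\asymp n^{-1/4}\sqrt{\log n}$. So \eqref{old} is not a valid rate for dense layers. The gap is in Lemma~3 of \cite{qing}, where a tail bound for one fixed sign vector is used to control the $l_1$ norm of a row. Our proofs use no result of that paper.
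\end{rem}

The advantage over $S_{\mathrm{sum}}$ is not only a matter of analysis.

\begin{prop}\label{fail}
(Failure of the debiased sum of squares) Suppose that two communities each have at least $c_0n$ pure nodes, and that $n^2\rho^2L\le(\log n)/10$. With probability tending to one as $n\to\infty$, each of the two communities has a pure node whose row of $S_{\mathrm{sum}}$ is zero.
\end{prop}

Every eigenvector of $S_{\mathrm{sum}}$ with a nonzero eigenvalue vanishes at both nodes. A method that reads memberships from the rows of these eigenvectors gives the two nodes the same estimate, so its error is at least $1$. In contrast, for fixed $\gamma$ and $L\gg\log^2n$, SPPSoS-P is consistent whenever $n\rho\sqrt L\ge C_*/\gamma^2$.

Finally, we consider layers that do not cancel.

\begin{assum}\label{A2}
(no cancellation) $\sigma_K(\sum_lB_l)\ge\gamma L$, where $\gamma\in(0,1/4]$.
\end{assum}

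\begin{thm}\label{thmS}
(Per-node error rate of SPPSum) Theorems~\ref{thmE} and~\ref{thmLB} remain true when Assumption~\ref{A1}, SPPSoS-E and $r$ are replaced by Assumption~\ref{A2}, SPPSum and $r_0=\sqrt{\log n/(sL)}$.
\end{thm}

Compared with Theorem~1 of \cite{qing}, this needs no sparsity assumption, allows $\gamma\to0$, replaces $\log(n+L)$ by $\log n$, and is optimal. Assumption~\ref{A2} implies Assumption~\ref{A1}, because $\sum_lB_l^2\succeq(\sum_lB_l)^2/L$. Hence the second term of $r$ is exactly the cost of allowing cancellation.

\section{Conclusion}\label{sec5}
We have found the minimax per-node rate in the multi-layer mixed membership stochastic block model for every sparsity, signal strength and number of layers. Rough maximal-volume pilots and one projected sum of squares suffice to attain it. The pilots can be computed in polynomial time once $n\rho\gamma^2\sqrt L$ exceeds a constant.

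Several questions remain. First, our constants grow quickly with $K$, and the sharp dependence on $K$ and on the community sizes is not addressed. Second, this study is theoretical. Splitting the nodes loses a large constant factor, so a version without splitting would be preferable in practice. Third, when only a few layers are informative, weighting the layers should improve on the worst-case rate.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{ideal}}
\begin{proof}
With $P=W_1'\Pi$, the identity holds for $M=\rho^2(\sum_lB_lP'PB_l)\Pi'W_2$. This matrix is invertible because $\sum_lB_lP'PB_l\succeq\sigma_K(P)^2\sum_lB_l^2$.
\end{proof}

\subsection{Proof of Lemma \ref{greedy}}
\begin{proof}
Alon and Naor \cite{alon} give an absolute constant $\alpha>0$ and a deterministic polynomial-time algorithm that, for any rational matrix $M$, returns sign vectors $u,v$ with $u'Mv\ge\alpha\|M\|_{\infty\to1}$. Put $G_0=G$. For $k\in[K]$, apply it to $G_{k-1}$ to get $u_k,v_k$, and set
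\[
p_k=u_k'G_{k-1}v_k,\qquad G_k=G_{k-1}-p_k^{-1}G_{k-1}v_ku_k'G_{k-1}.
\]
The matrix $G-G_{k-1}$ has rank at most $k-1$. If some $p_k$ is zero, then $G_{k-1}=0$, all the determinants in the lemma vanish, and any output will do.

Otherwise let $U_*=[u_1,\dots,u_K]$ and $V_*=[v_1,\dots,v_K]$. The matrices $U_*'G_kV_*$ are the successive Schur complements in Gaussian elimination on $U_*'GV_*$, padded with zeros, and the pivots are $p_1,\dots,p_K$. Hence $\det(U_*'GV_*)=\prod_kp_k$. For any admissible $U,V$,
\[
\sigma_k(U'GV)\le\|U'G_{k-1}V\|\le K\|G_{k-1}\|_{\infty\to1}\le Kp_k/\alpha .
\]
Multiplying over $k$ proves the lemma.
\end{proof}

\subsection{Concentration inequalities}\label{conc}
Consider independent variables $A_e\sim\mathrm{Bernoulli}(p_e)$ and at most $N$ \emph{blocks}. Block $b$ consists of two index sets $\mathcal E_b$ and $\tilde{\mathcal E}_b$, and all these sets are pairwise disjoint. Assume $\sum_{e\in\mathcal E_b}p_e\le\mu$ and $\sum_{e\in\tilde{\mathcal E}_b}p_e\le\nu$. For deterministic weights $w_e\in[-1,1]$, put
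\[
\xi_b=\sum_{e\in\mathcal E_b}w_e(A_e-p_e),\quad \zeta_b=\sum_{e\in\tilde{\mathcal E}_b}w_e(A_e-p_e),\quad a_b=\sum_{e\in\mathcal E_b}A_e,\quad \tilde a_b=\sum_{e\in\tilde{\mathcal E}_b}A_e .
\]
Then $|\xi_b|\le a_b+\mu$, $\E\xi_b^2\le\mu$ and $\E\xi_b^4\le\mu+3\mu^2$. Also, $\E e^{\theta\xi_b}\le e^{\theta^2\mu}$ for $|\theta|\le1$. For a deterministic vector $\beta$ and $t>0$, Bernstein's inequality gives
\begin{align}\label{bern}
\PP\Big(\Big|\sum_b\beta_b\xi_b\Big|>2\|\beta\|_2\sqrt{\mu t}+2\|\beta\|_\infty t\Big)\le2e^{-t}.
\end{align}
The same facts hold for $\zeta_b$, with $\nu$ in place of $\mu$. In all upper bounds we may assume that $n$ is large, since otherwise $1-Cn^{-D}\le0$.

We need two bounds on $\sum_b\xi_b\zeta_b$. The first is uniform over exponentially many weights and contains no logarithm.

\begin{lem}\label{unif}
Let $\nu=\mu$, and fix a family of at most $e^n$ weight vectors. With probability at least $1-Cn^{-D}$, every member of the family satisfies
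\[
\Big|\sum_b\xi_b\zeta_b\Big|\le C\big(\mu\sqrt{Nn}+\mu n+n\big).
\]
\end{lem}
\begin{proof}
Put $\tau=\mu\sqrt{N/n}$ and $m=10(\mu+\tau+1)$. We must prove the bound $Cmn$. Call block $b$ light if $a_b+\mu\le m$, and heavy otherwise. This does not depend on the weights.

\emph{Light blocks.} Fix the weights. Put $\bar\xi_b=\xi_b1\{b\text{ light}\}$ and $\theta=1/(4m)$. Since $|\bar\xi_b|\le m$, integrating out $\zeta_b$ gives
\[
\E e^{\pm\theta\bar\xi_b\zeta_b}\le\E e^{\theta^2\mu\bar\xi_b^2}\le1+\theta^2\mu\,\E\big[\bar\xi_b^2e^{\theta^2\mu\bar\xi_b^2}\big].
\]
We claim that the last expectation is at most $4\mu$. If $\mu\le1$, this holds because the exponent is at most $1/16$. Let $\mu>1$. Chernoff's bound with parameter $x/(2m)$ gives $\PP(|\bar\xi_b|\ge x)\le2e^{-x^2/(4m)}$ for $0<x\le m$, and the probability is zero for $x>m$. Integration gives $\E e^{\bar\xi_b^2/(8m)}\le3$. Since $2\theta^2\mu\le1/(8m)$ and $\E\xi_b^4\le4\mu^2$, the claim follows from the Cauchy--Schwarz inequality.

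By independence of the blocks, $\E\exp(\pm\theta\sum_b\bar\xi_b\zeta_b)\le\exp(4N\theta^2\mu^2)\le e^n$. Hence $|\sum_b\bar\xi_b\zeta_b|\le12mn$ except with probability $2e^{-2n}$. After a union bound over the family, the failure probability is at most $2e^{-n}$.

\emph{Heavy blocks.} For all weights at once, their contribution is at most $\sum_bT_b$, where $T_b=(a_b+\mu)(\tilde a_b+\mu)1\{b\text{ heavy}\}$. Let $k\in[2D]$. A heavy block has $a_b>9\mu+10\tau+10$, so
\[
(a_b+\mu)^k1\{b\text{ heavy}\}\le C(e^{a_b}-1)e^{-a_b/2}1\{b\text{ heavy}\}\le C(e^{a_b}-1)e^{-4\mu-5\tau}.
\]
We have $\E(e^{a_b}-1)\le e^{2\mu}-1\le2\mu e^{2\mu}$. The $j$-th factorial moment of $\tilde a_b$ is at most $\mu^j$, so $\E(\tilde a_b+\mu)^k\le C\mu(1+\mu)^{k-1}$. Therefore $\E T_b^k\le C\mu^2e^{-\tau}$, and
\[
\sum_b\E T_b^k\le CN\mu^2e^{-\tau}=Cn\tau^2e^{-\tau}\le Cn .
\]
Rosenthal's inequality now gives $\E|\sum_b(T_b-\E T_b)|^{2D}\le Cn^D$. By Markov's inequality, $\sum_bT_b\le Cn$ except with probability $Cn^{-D}$.
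\end{proof}

The second bound concerns one weight vector and sets of unequal size.

\begin{lem}\label{single}
Let $N=L$, $\mu\le n$ and $\nu=n\mu$. Suppose that $L\mu\ge\log n$ and $L\mu\nu\ge\log n$. For fixed weights, with probability at least $1-Cn^{-D}$,
\[
\Big|\sum_b\xi_b\zeta_b\Big|\le C\big(\sqrt{L\mu\nu\log n}+\nu\log n\big).
\]
\end{lem}
\begin{proof}
Put $q=L\mu/\log n$, so that $q\ge1$ and $q\nu\ge1$. We first find a deterministic $m$ with
\begin{align}\label{level}
m^2\le C\min\{q+\nu,\ q\nu\},\qquad\PP\big(\max_b|\xi_b|>m\big)\le2n^{-D}.
\end{align}

Suppose $\mu\le n^{-1/2}$, and take $m=2+2D+\lceil2\log(q\nu)/\log n\rceil$. Since $\PP(a_b\ge m)\le\mu^m$ and $L\mu^2\le q\nu$,
\[
\PP\big(\max_ba_b\ge m\big)\le q\nu\,n^{-(m-2)/2}\le n^{-D}.
\]
Outside this event, $|\xi_b|\le m-1+\mu\le m$ for all $b$. We have $m\le C(1+\log(q\nu))$, and also $m\le C(1+\log q)$ because $\nu\le n$. This gives \eqref{level}.

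Suppose $\mu>n^{-1/2}$. Then $\nu>\sqrt n$ and $L\le qn$. Take $t=\log q+(D+1)\log n$ and $m=2\sqrt{\mu t}+2t$. The probability bound in \eqref{level} follows from \eqref{bern} and a union bound. Since $\mu^2\le\nu$ and $\log^2n\le C\nu$, we get $m^2\le C(\mu^2+t^2)\le C(q+\nu)$. Finally $q+\nu\le2q\nu$, so \eqref{level} holds again.

The variables $\min\{\xi_b^2/m^2,1\}$ are independent, lie in $[0,1]$, and have means at most $\mu/m^2$. Chernoff's bound and \eqref{level} show that, except with probability $3n^{-D}$,
\[
\max_b|\xi_b|\le m,\qquad\sum_b\xi_b^2\le2L\mu+Dm^2\log n\le C(q+\nu)\log n .
\]
Condition on the $\xi_b$, and apply \eqref{bern} to the $\zeta_b$ with $\beta_b=\xi_b$ and $t=D\log n$. The resulting bound is $C(\sqrt{\nu(q+\nu)}+m)\log n\le C(\sqrt{q\nu}+\nu)\log n$, as claimed.
\end{proof}

\subsection{Proof of Theorems \ref{thmE} and \ref{thmP}}\label{upper}
Since $\err\le2$, we may assume that $r$ is below a small constant. Put $\kappa=c_0/40$. For $S=S_{g,h}$, the matrix $\Pi(S,:)'\Pi(S,:)$ has mean $\Pi'\Pi/20$, and each entry is a sum of $n$ independent variables in $[0,1]$. By Hoeffding's inequality, except with probability $Ce^{-cn}$,
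\begin{align}\label{part}
\Pi(S_{g,h},:)'\Pi(S_{g,h},:)\succeq\kappa nI\qquad\text{for all }g,h .
\end{align}
Fix such a partition. We treat the pilots, the embeddings and the vertex hunting in turn. The following deterministic lemma is the reason that no condition number enters the analysis of the pilots.

\begin{lem}\label{det}
Let all matrices be $K\times K$. Suppose that $\Delta\succeq dI$ with $d>0$, that $P_1,P_2,M_0$ have norm at most $K$, and that $E_1,E_2,E_3$ have norm at most $\eta\le1$. If
\begin{align}\label{form}
F=P_1\Delta^{1/2}M_0\Delta^{1/2}P_2'+\sqrt d\,P_1\Delta^{1/2}E_1+\sqrt d\,E_2\Delta^{1/2}P_2'+dE_3,
\end{align}
then $|\det F/\det\Delta-\det(P_1M_0P_2')|\le C\eta$.
\end{lem}
\begin{proof}
We have $F=J_1MJ_2'$, where $J_h=[P_h\Delta^{1/2},\ \sqrt d\,I]$ and $M=\left(\begin{smallmatrix}M_0&E_1\\E_2&E_3\end{smallmatrix}\right)$. By the Cauchy--Binet formula,
\[
\det F=\sum_{S,T}\det J_1(:,S)\,\det M(S,T)\,\det J_2(:,T),
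\]
where $S,T$ range over the $K$-subsets of $[2K]$. The same formula gives
\[
\sum_S\big(\det J_h(:,S)\big)^2=\det(P_h\Delta P_h'+dI)\le\prod_k\big(K^2\lambda_k(\Delta)+d\big)\le C\det\Delta .
\]
Replacing $E_1,E_2,E_3$ by zero changes each $\det M(S,T)$ by at most $C\eta$, and it turns $\det F$ into $\det(P_1M_0P_2')\det\Delta$.
\end{proof}

\begin{lem}\label{pilot}
Put $x=1/(sL)$. Put $y=1/(ns^2L)$ in version E and $y=1/(s^2L)$ in version P. If $x$ and $y$ are below a sufficiently small constant, then $\sigma_K(W_g'\Pi)\ge cn$ for all $g\in[4]$, with probability at least $1-Cn^{-D}$.
\end{lem}
\begin{proof}
Fix $g$. For admissible matrices $U_h$, put $P_h=U_h'\Pi/n$, so that $\|P_h\|\le\sqrt K$. We use the setting of \ref{conc} with $\nu=\mu$, as follows.
\begin{itemize}
\item In version E, the blocks are the layers $b=l$, with $N=L$ and $\mu=n^2\rho$. The two sets are the entries of $A_l$ in $S_1\times S_3$ and in $S_2\times S_4$. Put $X_b=U_1'A_lU_3/\mu$, $\tilde X_b=U_2'A_lU_4/\mu$, $H_b=B_l$, $Q_1=P_3'$ and $Q_2=P_4'$.
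\item In version P, the blocks are the pairs $b=(l,j)\in[L]\times S_3$, with $N=nL$ and $\mu=n\rho$. The two sets are the entries of $A_l$ in $S_1\times\{j\}$ and in $S_2\times\{j\}$. Put $X_b=U_1'A_le_j/\mu$, $\tilde X_b=U_2'A_le_j/\mu$, $H_b=B_l\pi_j$ and $Q_1=Q_2=1$.
\end{itemize}
In both versions the criterion equals $\mu^2F$, where
\[
F=\sum_bX_b\tilde X_b',\qquad X_b=P_1H_bQ_1+\Xi_b,\qquad\tilde X_b=P_2H_bQ_2+Z_b,
\]
and the entries of $\mu\Xi_b$ and $\mu Z_b$ have the forms $\xi_b$ and $\zeta_b$.

Let $\Delta=\sum_bH_bH_b'$ and $d=\kappa N\gamma^2$. Assumption~\ref{A1} and \eqref{part} give $\Delta\succeq dI$. The matrices $R_b=\Delta^{-1/2}H_b$ do not depend on the $U_h$. They satisfy $\sum_bR_bR_b'=I$ and $\|R_b\|\le K/\sqrt d$. Expanding the product shows that $F$ has the form \eqref{form} with
\[
M_0=\sum_bR_bQ_1Q_2'R_b',\quad E_1=\frac1{\sqrt d}\sum_bR_bQ_1Z_b',\quad E_2=\frac1{\sqrt d}\sum_b\Xi_bQ_2'R_b',\quad E_3=\frac1d\sum_b\Xi_bZ_b'.
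\]
Here $\|M_0\|\le\|Q_1Q_2'\|\le K$.

Each entry of $\mu\sqrt dE_1$ or $\mu\sqrt dE_2$ is a combination, with bounded coefficients, of at most $K^2$ sums $\sum_b\beta_b\zeta_b$ or $\sum_b\beta_b\xi_b$. In these sums $\beta_b$ is a fixed entry of $R_b$, so $\|\beta\|_2\le1$ and $\|\beta\|_\infty\le K/\sqrt d$. Each entry of $\mu^2dE_3$ consists of at most $K$ sums $\sum_b\xi_b\zeta_b$. Every such sum involves at most one column of each $U_h$, and it is linear in each column involved. Its absolute value is therefore maximized at sign columns. As the $S_h$ are disjoint, there are at most $2^n$ choices of signs.

Apply \eqref{bern} with $t=2n$ and a union bound, and apply Lemma~\ref{unif}. With probability at least $1-Cn^{-D}$, simultaneously for all admissible $U_h$,
\begin{align*}
\|E_1\|+\|E_2\|&\le C\Big(\sqrt{\frac n{\mu d}}+\frac n{\mu d}\Big)\le C(\sqrt x+x),\\
\|E_3\|&\le C\,\frac{\mu\sqrt{Nn}+\mu n+n}{\mu^2d}\le C(\sqrt y+x+y).
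\end{align*}
We used that $x=n/(N\mu\gamma^2)$ and $y=n/(N\mu^2\gamma^4)$ in both versions. By Lemma~\ref{det}, for all admissible $U_h$,
\begin{align}\label{vol}
\big|\det F/\det\Delta-\det(P_1M_0P_2')\big|\le\eta_0:=C(\sqrt x+\sqrt y).
\end{align}

Consider the candidate $U_h(S_h,:)=\kappa n\,\Pi(S_h,:)\big(\Pi(S_h,:)'\Pi(S_h,:)\big)^{-1}$. It is admissible by \eqref{part}, and it has $P_h=\kappa I$. So $|\det(P_1M_0P_2')|\ge\kappa^{4K}$ for this candidate. The algorithm achieves at least the fraction $(\alpha/K)^K$ of the largest $|\det F|$. Using \eqref{vol} twice, we see that its choice satisfies
\[
|\det(P_1M_0P_2')|\ge(\alpha/K)^K(\kappa^{4K}-\eta_0)-\eta_0\ge c .
\]
The three matrices have bounded norms, so $\sigma_K(P_1)\ge c$.
\end{proof}

In version E we have $x,y\le r^2$. In version P we have $x\le r^2$ and $y\le C_*^{-2}$. So Lemma~\ref{pilot} applies in both theorems. Condition on all entries with both endpoints in the same group $V_g$, and suppose that the conclusion of the lemma holds. This fixes the pilots and leaves the law of the entries between groups unchanged.

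\begin{lem}\label{embed}
With conditional probability at least $1-Cn^{-D}$, there are invertible matrices $M_1,M_2$ such that
\[
\max_{i\notin V_1\cup V_2}\|Y_1(i,:)M_1^{-1}-\pi_i'\|_2\le Cr,\qquad\max_{i\notin V_3\cup V_4}\|Y_2(i,:)M_2^{-1}-\pi_i'\|_2\le Cr .
\]
\end{lem}
\begin{proof}
By symmetry it suffices to treat $Y_1$. Put $\mu=n\rho$, $\nu=n^2\rho$, $P_g=W_g'\Pi/n$ and $H_l=B_lP_1'$. Then $\Delta=\sum_lH_lH_l'\succeq dI$ with $d=c\gamma^2L$. The matrices $R_l=\Delta^{-1/2}H_l$ satisfy $\sum_lR_lR_l'=I$ and $\|R_l\|\le C/\sqrt d$. For $i\notin V_1\cup V_2$, write
\[
W_1'A_le_i/\mu=H_l'\pi_i+\Xi_{il},\qquad W_2'A_lW_1/\nu=P_2H_l+Z_l .
\]
This is the setting of \ref{conc}, with the layers as blocks and with the sets $\{i\}\times V_1$ and $V_2\times V_1$. Define
\[
M=\sum_l(P_2H_l+Z_l)H_l'=P_2\Delta^{1/2}(I+T)\Delta^{1/2},\qquad T=\Delta^{-1/2}P_2^{-1}\sum_lZ_lR_l'.
\]
The matrix $M$ is random, but it does not depend on $i$. We have
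\begin{align}\label{expand}
\frac{Y_1(i,:)'}{\mu\nu}=M\pi_i+P_2\Delta^{1/2}\sum_lR_l\Xi_{il}+\sum_lZ_l\Xi_{il}.
\end{align}

Apply \eqref{bern} entrywise with $t=(D+1)\log n$. Apply also Lemma~\ref{single} with $D+1$ in place of $D$; its hypotheses follow from $r\le1$. Recall that $\nu\ge\mu$, $\mu d=csL$ and $\mu\nu\gamma^4=ns^2$. After a union bound over $i$, with probability at least $1-Cn^{-D}$,
\begin{align*}
\|T\|+\frac1{\sqrt d}\Big\|\sum_lR_l\Xi_{il}\Big\|_2&\le C\Big(\sqrt{\frac{\log n}{\mu d}}+\frac{\log n}{\mu d}\Big)\le Cr,\\
\frac1d\Big\|\sum_lZ_l\Xi_{il}\Big\|_2&\le C\,\frac{\sqrt{L\mu\nu\log n}+\nu\log n}{\mu\nu d}\le C\Big(\sqrt{\frac{\log n}{ns^2L}}+\frac{\log n}{sL}\Big)\le Cr .
\end{align*}
In particular $\|T\|\le1/2$, so $M$ is invertible. By \eqref{expand},
\[
M^{-1}\frac{Y_1(i,:)'}{\mu\nu}-\pi_i=\Delta^{-1/2}(I+T)^{-1}\Big(\sum_lR_l\Xi_{il}+\Delta^{-1/2}P_2^{-1}\sum_lZ_l\Xi_{il}\Big).
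\]
This vector has norm at most $Cr$. Take $M_1=\mu\nu M'$.
\end{proof}

For the last step we use the following result, stated for rows and for the Euclidean norm.

\begin{thm}\label{GV}
(Theorem 3 of \cite{gv}) Let $\Pi$ be a membership matrix with a pure node in each community, and let $Q$ be an invertible $K\times K$ matrix. Put $\omega=1+80\|Q\|_{2\to\infty}^2/\sigma_K(Q)^2$. Suppose that $\|X-\Pi Q\|_{2\to\infty}\le\varepsilon$ and $\omega\varepsilon<\sigma_K(Q)\min\{1/(2\sqrt{K-1}),1/4\}$. Then the $K$ rows of $X$ selected by SP are, in some order, within distance $\omega\varepsilon$ of the rows of $Q$.
\end{thm}

\begin{proof}[Completion of the proof]
Work on the event of Lemma~\ref{embed}. For $h=1,2$, write $Y_h(V_5,:)=\Pi_hM_h$, so that $\|\Pi_h-\Pi(V_5,:)\|\le Cr\sqrt n$. By \eqref{part}, $\sigma_K(\Pi_2)\ge\sqrt{\kappa n}/2$. Hence
\[
Y_2(V_5,:)^+Y_1(V_5,:)=M_2^{-1}\Pi_2^+\Pi_1M_1,\qquad\|\Pi_2^+\Pi_1-I\|=\|\Pi_2^+(\Pi_1-\Pi_2)\|\le Cr .
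\]
It follows that $Y=\tilde\Pi M_1$ with $\|\tilde\Pi-\Pi\|_{2\to\infty}\le Cr$.

The singular values of $\tilde\Pi$ lie in $[\sqrt{c_0n}/2,\,2\sqrt n]$. We have $\sqrt n\hat U=\tilde\Pi Q$ with $Q=\sqrt nM_1(Y'Y)^{-1/2}$. Since $\hat U'\hat U=I$, the singular values of $Q$ lie in $[1/2,\,2/\sqrt{c_0}]$, however ill conditioned $M_1$ may be.

SP is invariant under scaling. Theorem~\ref{GV} with $X=\tilde\Pi Q$ gives a permutation matrix $\mathcal P$ with $\|\tilde\Pi(\hat{\mathcal I},:)-\mathcal P'\|\le Cr$. Therefore each row of
\[
\hat U\hat U(\hat{\mathcal I},:)^{-1}=\tilde\Pi\,\tilde\Pi(\hat{\mathcal I},:)^{-1}
\]
is within $l_1$ distance $Cr$ of the corresponding row of $\Pi\mathcal P$. Taking positive parts does not increase this distance, and rescaling to sum one at most doubles it. Adding the failure probabilities proves both theorems.
\end{proof}

\subsection{Proof of Theorem \ref{thmLB}}\label{lower}
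\begin{proof}
\emph{The hypotheses.} We perturb memberships at the center of the simplex, as in \cite{jinke}, and give the layers random signs, as in \cite{lyuxia,lzz}. Let $\Gamma=I-\one\one'/K$ and
\[
B_l=\tfrac12\one\one'+\epsilon_l\gamma\Gamma,
\]
where the $\epsilon_l$ are independent uniform signs. The entries of $B_l$ lie in $[1/4,3/4]$, and $B_l^2=\frac K4\one\one'+\gamma^2\Gamma$. So Assumption~\ref{A1} holds for every choice of signs.

Let $\Pi^{(0)}$ have $\lceil c_0n\rceil$ pure nodes in each community, and let the set $\mathcal M$ of remaining nodes have membership $\one/K$. Since $c_0<1/K$, we have $|\mathcal M|\ge\sqrt n\ge16$ for $n\ge n_0$. Put $\delta=c_1\min\{1,r\}$ with $c_1=\min\{1/K,1/65\}$. For $i\in\mathcal M$, obtain $\Pi^{(i)}$ from $\Pi^{(0)}$ by changing $\pi_i$ to $\one/K+\delta(e_1-e_2)$. All these matrices satisfy Condition~\ref{bal}. Any nontrivial permutation causes error $2$ at a pure node, so $\err(\Pi^{(i)},\Pi^{(j)})=2\delta$ for distinct $i,j\in\mathcal M$.

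\emph{The divergence in one layer.} Let $\mathbb Q_i$ be the law of one layer under $\Pi^{(i)}$, averaged over its sign $\epsilon$. Split the layer into its $i$-th row $X$ and the collection $R$ of entries not involving node $i$. The pair $(\epsilon,R)$ has the same law under $\Pi^{(0)}$ and $\Pi^{(i)}$. Given this pair, the entries of $X$ are independent. Their means are $\rho/2$ under $\Pi^{(0)}$. Under $\Pi^{(i)}$ they are $\rho/2+\epsilon\rho\gamma\delta z_j$, where $z_j=\Pi^{(i)}(j,1)-\Pi^{(i)}(j,2)\in[-1,1]$. This includes the loop $j=i$. Put
\[
a_j=\frac{(\rho\gamma\delta z_j)^2}{(\rho/2)(1-\rho/2)}<1,\qquad a=\sum_ja_j\le4s\delta^2\le s,\qquad\psi=\E[\epsilon\mid R].
\]
Let $\epsilon,\tilde\epsilon$ be independent draws from the law of the sign given $R$. The $\chi^2$ divergence between the two conditional laws of $X$ given $R$ satisfies
\[
1+\chi^2=\E\Big[\prod_j(1+\epsilon\tilde\epsilon a_j)\,\Big|\,R\Big]\le\E\big[e^{\epsilon\tilde\epsilon a}\,\big|\,R\big]=\cosh a+\psi^2\sinh a .
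\]
The logarithm of the right side is at most $\min\{a,\ a^2/2+\psi^2a\}$. The chain rule and the inequality $\KL\le\log(1+\chi^2)$ give
\begin{align}\label{kl}
\KL(\mathbb Q_i\|\mathbb Q_0)\le a\min\{1,\ a/2+\E\psi^2\}.
\end{align}

Let $p_+$ and $p_-$ be the mass functions of $R$ under the two signs. There are at most $n^2$ entries in $R$. Their means lie in $[\rho/4,3\rho/4]$ and change by at most $2\rho\gamma$ with the sign. Thus
\[
\E\psi^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\KL(p_+\|p_-)\le n^2\,\frac{(2\rho\gamma)^2}{\rho/16}=64ns .
\]
By \eqref{kl}, $\KL(\mathbb Q_i\|\mathbb Q_0)\le260\,s\delta^2\min\{1,ns\}$.

\emph{Fano's inequality.} Since $r^2\le2\log n/(sL\min\{1,ns\})$,
\[
\KL(\mathbb Q_i^{\otimes L}\|\mathbb Q_0^{\otimes L})\le520c_1^2\log n\le\tfrac14\log|\mathcal M| .
\]
This bounds the mutual information between the data and a uniform $i\in\mathcal M$. So every rule for identifying $i$ errs with probability at least $1-\frac14-\log2/\log|\mathcal M|\ge\frac12$. An estimate with $\err(\hat\Pi,\Pi^{(i)})<\delta$ identifies $i$. Hence, for some $i$ and some fixed sequence of signs, $\PP(\err(\hat\Pi,\Pi^{(i)})\ge\delta)\ge1/2$.
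\end{proof}

\subsection{Proof of Proposition \ref{fail}}
\begin{proof}
Row $i$ of $S_{\mathrm{sum}}$ is zero exactly when $X_i=\sum_l\sum_m\sum_{j\ne i}A_l(i,m)A_l(m,j)$ is zero. Each term is a product of two distinct edge variables. By Harris's inequality, $\PP(X_i=0)\ge(1-\rho^2)^{n^2L}\ge n^{-1/5}$ for large $n$.

Let $i\ne k$. A term of $X_i$ and a term of $X_k$ are independent unless they share an edge variable. In each layer, at most $n$ pairs share both variables. A pair sharing exactly one forms a connected graph with three edges, hence with at most four nodes, two of which are $i$ and $k$. There are $O(n^2)$ such pairs in each layer. Therefore
\[
\mathrm{Cov}(X_i,X_k)\le CL(n\rho^2+n^2\rho^3)\le C(\log n)^{3/2}/n .
\]
Both $\min\{X_i,1\}$ and $X_i-\min\{X_i,1\}$ are increasing in the edge variables. As in \cite{newman}, Harris's inequality then gives
\[
\mathrm{Cov}(1\{X_i=0\},1\{X_k=0\})=\mathrm{Cov}(\min\{X_i,1\},\min\{X_k,1\})\le\mathrm{Cov}(X_i,X_k).
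\]
So the number of zero rows among the pure nodes of either community has mean at least $c_0n^{4/5}$ and variance at most $Cn(\log n)^{3/2}$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmS}}
\begin{proof}
For the upper bound, we may assume that $r_0$ is small and that \eqref{part} holds. Put $\bar B=\sum_lB_l$, $\Delta=(\bar B^2)^{1/2}$ and $d=\gamma L$. Then $\Delta\succeq dI$, and $\bar B=\Delta^{1/2}M_0\Delta^{1/2}$ for an orthogonal matrix $M_0$.

With $P_h=U_h'\Pi/n$, the matrix $F=F^{\mathrm S}/(n^2\rho)$ has the form \eqref{form}, where $E_1=E_2=0$ and $E_3=\sum_lU_1'(A_l-\Omega_l)U_2/(n^2\rho d)$. Apply \eqref{bern} with $\beta=\one$, $\mu=n^2\rho$ and $t=2n$, and take a union bound over sign columns. Except with probability $Ce^{-n}$, all admissible $U_1,U_2$ satisfy
\[
\|E_3\|\le C\,\frac{\sqrt{n^3\rho L}+n}{n^2\rho\gamma L}\le Cr_0 .
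\]
So \eqref{vol} holds with $\eta_0=Cr_0$, and the last paragraph of the proof of Lemma~\ref{pilot} gives $\sigma_K(W_g'\Pi)\ge cn$.

Now condition on the entries within groups. The matrix $M_1=\rho\bar B\Pi'W_1$ has $\sigma_K(M_1)\ge cn\rho\gamma L$. By \eqref{bern}, except with probability $Cn^{-D}$, all $i\notin V_1\cup V_2$ satisfy
\[
\|Y_1(i,:)M_1^{-1}-\pi_i'\|_2\le C\,\frac{\sqrt{n\rho L\log n}+\log n}{n\rho\gamma L}\le Cr_0 .
\]
The same argument applies to $Y_2$. This is Lemma~\ref{embed} with $r_0$ in place of $r$, and the rest of \ref{upper} is unchanged.

For the lower bound, use the construction of \ref{lower} with all $\epsilon_l=1$ and $\delta=c_1\min\{1,r_0\}$. Then Assumption~\ref{A2} holds. Inequality \eqref{kl}, now with $\psi=1$, bounds the total divergence by $4sL\delta^2\le4c_1^2\log n$. Fano's inequality applies as before.
\end{proof}

\end{document}
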